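# THE NUMBER OF FACES WHOSE TWO-SLOPE FILL-IN IS EXTREME

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

**A.** A suitable function on the unit interval turns any fractional row of a simplex tableau into a cutting plane. Gomory and Johnson [6] showed how to make such functions from finite tables. One takes a face of the mixed group problem $P^+_-(G_n,u_0)$ on the grid $G_n=\{0,\frac1n,\dots,\frac{n-1}{n}\}$ and fills in between the grid points with two slopes. The right-hand side $u_0$ need not be a grid point.

The resulting function is always valid. When it is extreme, we will call the face *complete*. It is observed in [6] that every face is complete for $n=1,2,3,4,6$, and that exceptions appear at $n=5$. In this paper we ask how many complete faces there are for large $n$, and what they look like.

Let $F(n,u_0)$ be their number. By reflection we may take $u_0\le\frac12$. Since $\pi$ will denote an inequality, we write $\varpi=3.14159\ldots$. We prove that for fixed $\varepsilon>0$, uniformly for $n^{-2/3+\varepsilon}\le u_0\le \frac12$,

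$$F(n,u_0)=\gamma^{\,n}\exp\Big\{-(1+o(1))\Big(\frac{(\ln n)^2}{4}+\frac{3\varpi}{2\sqrt{u_0}}\Big)\Big\},\qquad 
\gamma=\begin{cases}\sqrt2,&u_0\in G_n,\\[2pt] \dfrac{1+\sqrt5}{2},&u_0\notin G_n.\end{cases}$$

Up to a constant factor, $\gamma^n$ counts the sequences of slopes allowed by the symmetry condition alone. Thus, for fixed $u_0$, all the subadditivity conditions together cost only a quasi-polynomial factor. Moving $u_0$ off the grid, however slightly, multiplies the number of complete faces by an exponential factor.

The term in $u_0$ takes over at about $u_0=(\ln n)^{-4}$. For $n^{-2/3+\varepsilon}\le u_0\le(\ln n)^{-4}$ we also describe almost all complete faces. Their coefficients are asymptotically distributed on the middle third $[\frac13,\frac23]$, with density $6\sin^2(3\varpi y)$. We do not treat smaller $u_0$, and we do not count the faces which are not complete.

When $u_0\in G_n$, the number $F(n,u_0)$ also counts the two-slope faces of the cyclic group polyhedron of [5]. Section IV.C of [6] constructs $\binom{2K}{K}$ of these, roughly $2^{n/10}$, for $n=20K$ and $u_0=\frac1{10}$. Basu, Hildebrand and Molinaro [3] later showed that, for rational $u_0$, two-slope extreme functions are dense among the continuous minimal ones. Köppe and Zhou extended every cyclic group face to a two-slope extreme function on a finer grid [10], and enumerated extreme functions on small grids [9]. We know of no earlier determination of the rate of growth of $F$, on or off the grid.

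Two ideas come from other counting problems. Balister and Gerke [1] proved that $2^{n-\Theta(\log^2n)}$ binary words of length $n$ have subadditive partial sums. Their observation that such a word must begin by climbing a square-root curve lies behind our term in $(\ln n)^2$. For the term in $u_0$ we cover all minimal functions by a small family of lower envelopes. This adapts the method of Green and Ruzsa [8] and Green [7] for counting sum-free sets.

**B. The Arrangement of the Paper**

In Section I complete faces are translated into patterns of rises and falls. In Section II we find $\gamma$ and compare a random pattern with Brownian motion. Section III constructs many complete faces, and Section IV develops the estimates needed in the opposite direction. Section V combines them to obtain the formula for $F$ (Theorem V.1) and the distribution of the coefficients (Theorem V.2).

## I. Complete Faces

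### IA. Problem Definition

Let $I$ be the reals modulo 1, let $0<u_0<1$, and let $U$ be $G_n$ or $I$. A solution to $P^+_-(U,u_0)$ consists of a finitely supported, non-negative integer function $t$ on $U$ and reals $s^+,s^-\ge0$ with

$$\sum_{u\in U}u\,t(u)+s^+-s^-\equiv u_0 \pmod 1 .$$

A *valid inequality* is a non-negative triple $(\pi,\pi^+,\pi^-)$, with $\pi$ a function on $U$ and $\pi(0)=0$, such that $\sum\pi(u)t(u)+\pi^+s^++\pi^-s^-\ge1$ for all solutions. It is *minimal* if no other valid inequality lies below it, and *extreme* if it is not the mid-point of two different valid inequalities. The extreme valid inequalities for $U=G_n$ are the *faces*.

Let $u_L\le u\le u_R$ be the nearest grid points on either side of $u$. The *fill-in* of a valid inequality for $G_n$ is

$$\pi(u)=\min\{\pi(u_L)+\pi^+(u-u_L),\ \pi(u_R)+\pi^-(u_R-u)\}.\tag{1}$$

With the same $\pi^\pm$, it is valid for $P^+_-(I,u_0)$. Indeed, each $u$ in a solution can be replaced by $u_L$ or $u_R$, with the difference moved into $s^+$ or $s^-$. A face is *complete* if its fill-in is extreme for $P^+_-(I,u_0)$.

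We use three results of [6].

(A) Extreme valid inequalities are minimal. The fill-in of a face is continuous and subadditive (Theorems I.1, I.2 and III.3 there).

(B) A minimal valid inequality for $P^+_-(I,u_0)$ satisfies the symmetry condition (Property IV.7)

$$\pi(u)+\pi(u_0-u)=1,\quad u\in I.\tag{2}$$

(C) Let $\pi$ be a continuous, piecewise linear, subadditive function on $I$ with two slopes $\pi^+>0$ and $-\pi^-<0$. If $\pi(0)=0$ and (2) holds, then $(\pi,\pi^+,\pi^-)$ is extreme for $P^+_-(I,u_0)$ (Corollary IV.14).

A bounded subadditive function is automatically non-negative, since $j\pi(u)\ge\pi(ju)$ for all $j\ge1$.

**Theorem I.1** The fill-in is a one-to-one correspondence between the complete faces and those functions in (C) whose local minima all lie in $G_n$.

Proof: By (1), (A) and (B), the fill-in of a complete face is such a function. Its values and its two slopes determine the face.

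Conversely, let $\pi$ be such a function. It is concave between consecutive grid points, so it is the fill-in of its restriction to $G_n$. Suppose that this restriction is the mid-point of two valid inequalities. The expression (1) is concave in the inequality, so the mid-point of their fill-ins is valid and lies below $\pi$. By (C) and (A) it equals $\pi$. By (C) again the two inequalities coincide. Hence the restriction is a face, and it is complete. ∎

By (2), the local maxima of such a function lie in $u_0+G_n$. When $u_0\in G_n$ we are therefore counting the two-slope extreme functions with breakpoints in $G_n$. By Theorems III.1 and IV.11 and Corollary IV.13 of [6], these are the interpolations of the two-slope faces of the pure problem $P(G_n,u_0)$.

### IB. Patterns

We stretch $I$ to length $n$ and put

$$f=nu_0,\qquad n_+=f/2,\qquad n_-=(n-f)/2 .$$

Let $\theta_+$ and $\theta_-$ be the fractional parts of $f$ and $-f$.

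A *$\theta$-pattern* on $[0,x]$ is a division of that interval into alternate rises and falls, beginning with a rise. Each change from fall to rise must occur at an integer, and each change from rise to fall must occur in $\theta+\mathbb Z$. A $\theta$-pattern of integer length, followed by another $\theta$-pattern, is again a $\theta$-pattern.

A *pair* consists of a $\theta_+$-pattern on $[0,n_+]$ and a $\theta_-$-pattern on $[0,n_-]$. Fix $\alpha,\beta>0$, to be chosen in Section II. Let $Z_+$ be the path from 0 which follows the first pattern with slopes $\alpha,-\beta$. Let $Z_-$ follow the second with slopes $\beta,-\alpha$.

Define $Z$ on $[-n_-,n_+]$ by $Z(\pm t)=Z_\pm(t)$. Extend it continuously to the line by requiring $Z'(x)=Z'(f-x)=Z'(x+n)$. Put

$$\mu=Z(n)/n,\qquad Y(x)=Z(x)-\mu x,\qquad h=Y(f).$$

Then $Y$ has period $n$, and

$$Y(x)+Y(f-x)=h,\qquad Y(n_+)=Y(-n_-)=h/2,\qquad Z(n)=2Z_+(n_+)-2Z_-(n_-).\tag{3}$$

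**Corollary I.2** The complete faces correspond one-to-one to the pairs for which $h>0$ and

$$Y(p)+Y(q)+Y(r)\ge h\quad\text{whenever } p+q+r\equiv f\pmod n.\tag{4}$$

The fill-in of the face is $\pi(u)=Y(nu)/h$.

Proof: The reflection $x\mapsto f-x$ exchanges $\mathbb Z$ with $\theta_++\mathbb Z$, and exchanges the two kinds of change. So the pairs describe exactly the arrangements of rises and falls which obey the symmetry (2), have a local minimum at 0, and have all local minima on the grid. A periodic two-slope function vanishing at 0 is determined by this arrangement up to a positive factor. By (3), condition (4) is subadditivity. Now apply Theorem I.1. ∎

### IC. Numerical Example

Let $n=4$ and $u_0=3/8$, and write R or F for a rise or fall of length $\frac12$. On $[0,f]$ the possibilities are RRR and RFR. On $[f,n]$ they are FFFFF, FRFRF and FRRRF. There are thus six pairs.

The pair RFR, FRRRF is not subadditive, since it has a rise longer than the first one. The other five give the five faces listed for this case in Table 2 of [6].

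## II. Random Patterns

From now on $\varepsilon>0$ is fixed and $n^{-2/3+\varepsilon}\le u_0\le\frac12$. All estimates are for $n\to\infty$ and are uniform in $u_0$. Positive constants $c,C$ may depend on parameters which are held fixed. We put

$$L=\ln n,\qquad T=\frac{L^2}4+\frac{3\varpi}{2\sqrt{u_0}},$$

and note that $T=o(n^{1/3})$ and $T=o(f)$.

### IIA. The Rate $\gamma$

Let $\gamma$ be as in the introduction, and let $z=\gamma^{-2}$. A *tooth* is a rise followed by a fall. Their lengths are $i+\theta$ and $j+1-\theta$ if $\theta\ne0$, and $i+1$ and $j+1$ if $\theta=0$, with integers $i,j\ge0$. The *random $\theta$-pattern* is a sequence of teeth in which all the $i$ and $j$ are independent, each taking the value $a$ with probability $(1-z)z^a$.

**Lemma II.1** Every $\theta$-pattern on $[0,x]$ has probability between $c\gamma^{-2x}$ and $C\gamma^{-2x}$. In particular, the number of pairs lies between $c\gamma^n$ and $C\gamma^n$.

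Proof: A tooth has probability $(1-z)^2z^{i+j}$. If $\theta\neq0$, its length is $i+j+1$ and $(1-z)^2=z$. If $\theta=0$, its length is $i+j+2$ and $1-z=z$. In both cases a tooth of length $y$ has probability $z^y$. An unfinished last tooth of length $y$ has probability within constant factors of $z^y$. Finally, $n_++n_-=n/2$. ∎

For $\theta=\theta_+$, choose $\alpha,\beta$ so that the increment of the path over a tooth has mean zero, and has variance equal to the mean length of a tooth. Then $\alpha$ and $\beta$ lie between two positive absolute constants. Passing to $\theta_-$ exchanges the laws of rise and fall, so $Z_-$ has the same normalization.

### IIB. Comparison with Brownian Motion

We need Theorem 1 of Bashtova and Shashkin [2]. Let $S$ be a process in $\mathbb R^d$, starting at 0, made of independent, identically distributed cycles. Suppose that the length $\tau$ of a cycle and the largest displacement during it have finite exponential moments of some positive order. Let $v=\mathbb ES(\tau)/\mathbb E\tau$ and $\sigma^2=\operatorname{Var}(S(\tau)-v\tau)/\mathbb E\tau$. Then $S$ can be coupled with a standard Brownian motion $W$ so that

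$$\mathbb P\Big(\sup_{t\le x}|S(t)-vt-\sigma W(t)|\ge C\ln x+y\Big)\le Ce^{-cy}\qquad(x\ge1,\ y>0).$$

**Lemma II.2** There is an absolute constant $C_0$ such that the random path $Z_\pm$ can be coupled with a standard Brownian motion $B$ satisfying

$$\mathbb P\Big(\sup_{t\le n}|Z_\pm(t)-B(t)|>C_0(L+y)\Big)\le e^{-y},\qquad y\ge0 .$$

Proof: For $\theta=0$ apply the theorem directly, with the teeth as cycles. For $\theta\ne0$, let $S_1(t)$ be the time up to $t$ spent in cells $[a,a+1]$, $a\in\mathbb Z$, which rise throughout. Let $S_2(t)$ be the time spent in cells containing a peak. The law of $(S_1,S_2)$ does not depend on $\theta$, and

$$Z_+(t)=(\alpha+\beta)(S_1(t)+\theta S_2(t))-\beta t+O(1).$$

Apply the theorem to $(S_1,S_2)$. The coefficients above are bounded, and our normalization gives drift 0 and variance 1. The case of $Z_-$ is the same. ∎

Put $D=6C_0L$. Outside an event of probability $n^{-2}$, every increment of $Z_\pm$ in $[0,n]$ is within $D$ of the corresponding increment of $B$.

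We will compare increments with a slightly enlarged form of Lévy's modulus of continuity. Let

$$N=nL^{36},\qquad b(u)=\sqrt{2u\ln(N/u)}\quad(0<u\le n),\qquad x_0=\lceil L^{3/2}\rceil .$$

The function $b$ is increasing and concave, with $b'(u)\le b(u)/2u$. Uniformly for $x_0\le u\le n$,

$$\sqrt u+L=o(b(u)),\qquad \sqrt2\,b(u/2)=(1+o(1))\,b(u).\tag{1}$$

A path on an interval is *regular* if its increment over each subinterval of length $u$ is at most $b(u)+D$ in absolute value, and at most $b(u)/\sqrt2+D$ in absolute value when the subinterval contains an end-point.

**Lemma II.3** For $1\le x\le n$, the random path fails to be regular on $[0,x]$ with probability $O(L^5\sqrt{x/N})$.

Proof: Subintervals of length at most 1 cause no failure, as the slopes are bounded. For the others it suffices to prove the bounds for $B$, without the term $D$.

For each $v=1,2,4,\ldots\le x$, divide $[0,x]$ into equal cells of length between $v/2L^2$ and $v/L^2$. Outside an event of probability $O(n^{-2})$, the oscillation of $B$ on every cell of every division is $O(\sqrt{v/L})$. Given a subinterval with length in $[v,2v]$, move its ends inward to division points. This changes its increment by $O(\sqrt{v/L})$.

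Let $a$ be $1$ or $1/\sqrt2$, and let $v/2\le u\le2v$. Since $b(u)=O(\sqrt{uL})$, a Brownian increment of length $u$ exceeds $a\,b(u)-O(\sqrt{v/L})$ in absolute value with probability $O((v/N)^{a^2})$. There are $O(xL^4/v)$ intervals between division points to consider, and $O(L^2)$ of them contain an end-point. Summing over $v$ gives $O(L^5x/N+L^2\sqrt{x/N})$. ∎

## III. Construction of Complete Faces

**Theorem III.1** $F(n,u_0)\ge\gamma^ne^{-(1+o(1))T}$.

The proof occupies this section. Each of $Z_+$ and $Z_-$ will climb a *ramp* to height about $H/2$. After that, $Z_-$ will wander on a *plateau* between $H/3$ and $2H/3$.

Fix $0<\eta<\frac1{10}$, and put

$$H^2=3\varpi\sqrt{nf}+Lf,\qquad m_+=n_+,\qquad m_-=\big\lfloor\min(n/20,\ H^2L^{-3/2})\big\rfloor,$$

$$\rho_\pm=\frac H{2m_\pm},\qquad k=\sqrt{\ln L}.$$

Substitution gives $x_0=o(H)$, $b(m_\pm)=o(H)$, $\rho_\pm^{-2}\ge L^3$, and

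$$\tfrac12\rho_+^2m_+=\frac{3\varpi}{4\sqrt{u_0}}+\frac L4,\qquad \rho_-^2m_-=O(L^{3/2}).\tag{1}$$

### IIIA. The Ramps

We treat both sides together and drop the subscript. The pattern begins with a single rise on $[0,x_0]$, called the *initial run*. On $[x_0,m]$ the path will follow

$$g(t)=g_0+(1+\eta)b(t)+\rho t .$$

The constant $g_0$ is chosen so that $g(x_0)$ is the height of the initial run. For large $n$ we have $0\le g_0=O(x_0)$.

Let $w(t)=\min(t,k/\rho^2)$. Cut $[x_0,m]$ at integers into *pieces*, so that a piece starting at $t$ has length between $w(t)/3$ and $w(t)$. To do so, cut off $\lfloor w(t)/2\rfloor$ as long as more than $w(t)$ remains. Adjacent pieces have lengths within a factor 6 of each other. The number of pieces is $O(L+\rho^2m/k)=o(T)$.

**Lemma III.2** There are at least

$$\gamma^{2m}\exp\{-(1+O(\eta))(L^2/8+\rho^2m/2)-o(T)\}$$

patterns on $[0,m]$ with this initial run whose path is regular on each piece and, on each piece of length $x$, differs from $g$ by $O(\sqrt x+L)$.

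Proof: We choose the pieces in order, keeping the error at the end of a piece of length $x$ at most $\sqrt x+D$ in absolute value. Suppose that the piece $[t,t+x]$ starts with error $\delta$, so that $|\delta|\le\sqrt{6x}+D$. Put

$$G(s)=g(t+s)-g(t)-\delta s/x,\qquad Q=\tfrac12\int_0^xG'(s)^2ds,\qquad R=\ln(N/x).$$

By the Cameron–Martin formula, Jensen's inequality and the symmetry of Brownian motion,

$$\mathbb P\big(|B-G|\le\sqrt x\text{ on }[0,x]\big)\ge e^{-Q}\,\mathbb P\big(|B|\le \sqrt x\text{ on }[0,x]\big)=ce^{-Q}.$$

Since $x\le t$, we have $\int_t^{t+x}b'^2\le\frac12R\ln2$. Also $\rho^2x\le k=o(R)$, and $\delta^2/x=O(1+L^2/x)=o(R)$. Hence $Q\le R/3$ for large $n$.

The probability of irregularity, or of a coupling error above $D$, is $O(L^5e^{-R/2})$. This is $o(e^{-R/3})$, because $R\ge36\ln L$. By Lemma II.1 there are therefore at least $c\gamma^{2x}e^{-Q}$ regular choices for the piece which stay within $\sqrt x+D$ of $G$. Each has the required errors.

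The sum of $1+L^2/x$ over all pieces is $o(T)$. So the sum of the numbers $Q$ is at most $\frac12(1+\eta)\int g'^2+o(T)$, whatever choices are made. Finally,

$$\tfrac12\int_{x_0}^m b'^2\le\int_1^N\frac{\ln(N/t)}{4t}\,dt=(1+o(1))\frac{L^2}8,\qquad \rho\int_{x_0}^m b'\le\rho\, b(m)=o(\rho^2m).$$

The initial run and the constants $c$ together cost a factor $e^{-o(T)}$. Multiplying the numbers of choices proves the lemma. ∎

Every such path satisfies

$$Z_\pm(t)=\rho_\pm t+o(H),\qquad0\le t\le m_\pm.\tag{2}$$

### IIIB. The Plateau

The interval $[m_-,n_-]$ has length at least $n/5$. If its length is at most $3kH^2$, we take it as one piece. Otherwise we cut it at integers into pieces with lengths between $kH^2$ and $3kH^2$. There are $o(T)$ pieces.

**Lemma III.3** Each ramp for $Z_-$ has at least

$$\gamma^{2(n_--m_-)}\exp\Big\{-(1+O(\eta))\frac{3\varpi}{4\sqrt{u_0}}-o(T)\Big\}$$

continuations which are regular on each piece, stay within $(1-\eta)H/6$ of $H/2$, and end within $\eta H/100$ of $H/2$.

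Proof: We impose the last condition at the end of every piece. On a piece of length $x$, start a Brownian motion at the height already reached. Ask it to stay within $(1-2\eta)H/6$ of $H/2$ and to end within $\eta H/200$ of $H/2$. This has probability at least

$$c\exp\Big\{-\frac{9\varpi^2x}{2(1-2\eta)^2H^2}\Big\}.$$

For $x\ge H^2$ this is the usual estimate for Brownian motion killed on leaving an interval. For $x<H^2$ there is only one piece, it starts at $H/2+o(H)$, and the probability is bounded below.

The displayed bound is at least $e^{-Ck}$. Irregularity and coupling errors above $D$ have probability $O(L^{-13})=o(e^{-Ck})$, and $D=o(H)$. Now apply Lemma II.1 and multiply over the pieces. Their total length is at most $n/2$, and $9\varpi^2n/(4H^2)\le3\varpi/(4\sqrt{u_0})$. ∎

### IIIC. Subadditivity

Take any pair constructed above. Regard $Z_+(t)=Z(t)$ as a path on $[0,f]$, and $Z_-(t)=Z(-t)$ as a path on $[0,n-f]$. The second half of each consists of mirror images of the pieces and the initial run of the first half. The mirror image of a regular piece is regular.

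**Lemma III.4** Let $x_0\le u\le\frac34\max(m_+,m_-)$.

(a) If $u\le m_\pm$, then $Z_\pm(u)\ge\rho_\pm u+(1+\eta-o(1))b(u)$.

(b) Every increment of $Z_\pm$ over an interval of length $u$ is at least $-(1+o(1))b(u)$.

(c) If the interval is at distance at least $u$ from both ends of the domain, the increment is at most $\rho_\pm u+(1+\eta/2+o(1))b(u)$.

Proof: Part (a) follows from Lemma III.2 and II(1).

In (c) the interval misses the initial run and its mirror image. In (b) we may discard its parts in those runs, as they contribute positively. Suppose first that what remains contains no whole piece. Then it overlaps at most two pieces. By regularity and the concavity of $b$, its increment is at most $\sqrt2\,b(u/2)+2D=(1+o(1))b(u)$ in absolute value. This gives both (b) and (c).

Suppose next that it contains a whole piece. Plateau pieces have length at least $\min(kH^2,n/5)>u$, so this is a ramp piece. The interval therefore consists of a part of length $u_1$ lying in ramp pieces, and possibly a part of length at most $u-u_1$ at one end of a plateau piece. All the ramp pieces involved have length at most $6u$. Their increments thus agree with those of $g$, or of its mirror image, up to a total error $O(\sqrt u+L)=o(b(u))$. Since $g$ increases, (b) follows.

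In (c), the slope of $g$ on the part concerned is at most $\rho+(1+\eta)b(u)/2u$. With $b(0)=0$, the increment is at most

$$\rho u+(1+\eta)\frac{u_1}{2u}\,b(u)+\frac{b(u-u_1)}{\sqrt2}+o(b(u)).$$

For $u_1\le u/2$, use $\frac14+\frac1{\sqrt2}<1$. For $u_1\ge u/2$, use $b(u/2)/\sqrt2=(\frac12+o(1))b(u)$. In both cases we obtain (c). ∎

Proof of Theorem III.1: We check that every constructed pair satisfies I(4). By I(3), (2) and Lemma III.3, we have $|Y-Z|\le\eta H/100+o(H)$ on $[-n_-,n_+]$. Hence $|h-H|\le\eta H/50+o(H)$, and $h>0$.

It follows that $Y$ lies between $h/3$ and $2h/3$ on the plateau and on the top quarter of each ramp, and that $Y\le2h/3$ on the rest of the ramps. Let $\Omega=(-\frac34m_-,\frac34m_+)$, taken modulo $n$. By the symmetry in I(3),

$$Y\ge h/3\quad\text{outside }\Omega.\tag{3}$$

Let $p+q+r\equiv f$. If none of the three points is in $\Omega$, then (3) suffices. Otherwise let $p$ be the one nearest to 0 among those in $\Omega$. We treat $p=u\ge0$. The other case is the same after replacing $x$ by $-x$, which exchanges $Z_+$ with $Z_-$ and $f$ with $n-f$.

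By I(3) we must show $Y(q+u)-Y(q)\le Y(u)$, or equivalently

$$Z(q+u)-Z(q)\le Z(u).$$

For $u\le x_0$ this holds because the initial run has the larger slope. Let $u>x_0$.

If $q\in(-u,0]$ modulo $n$, then $q\notin\Omega$ by the choice of $p$. So $Y(q)\ge h/3$, while (2) gives $Y(q+u)\le Y(u)+h/3$. This settles the case, and the same argument applies to $r$. Neither $q$ nor $r$ can lie in $(0,u)$, again by the choice of $p$.

We may now assume that $q,r\notin(-u,u)$. Then, modulo $n$, the interval $[q,q+u]$ lies in $[u,f-u]$ or in $[f,n]$. In the first case use (c) and (a) for $Z_+$. In the second case the increment is the negative of an increment of $Z_-$, and we use (b) for $Z_-$ and (a) for $Z_+$.

Every constructed pair therefore gives a complete face. By (1) and Lemmas III.2 and III.3, there are at least $\gamma^n\exp\{-(1+O(\eta))T-o(T)\}$ of them. Since $\eta$ was arbitrary, the theorem is proven. ∎

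## IV. Estimates from Above

### IVA. Passage to Brownian Motion

Let $\mathcal F$ be any set of complete faces, and let $\Delta=C_0(L+2T)+1$. Let $W_+,W_-$ be independent standard Brownian motions. Denote by $E$ the event that, for some face in $\mathcal F$ and for both signs,

$$|W_\pm(t)-Y(\pm t)|\le\Delta,\qquad0\le t\le n_\pm .$$

**Lemma IV.1** $|\mathcal F|\le C\gamma^n\,(e^{-2T}+n\,\mathbb P(E))$.

Proof: Take independent random patterns, coupled to independent Brownian motions $B_\pm$. With probability at least $c|\mathcal F|\gamma^{-n}-2e^{-2T}$, they form the pair of a face in $\mathcal F$ and both coupling errors are at most $\Delta-1$. Round the number $\mu$ of this face to a multiple $\mu'$ of $1/n$. There are $O(n)$ possible values of $\mu'$, and the two processes $B_\pm(t)\mp\mu't$ satisfy the condition defining $E$.

For fixed $\mu'$, the law of these processes has density

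$$\exp\{\mu'(W_-(n_-)-W_+(n_+))-\mu'^2n/4\}$$

with respect to the law of $(W_+,W_-)$. On $E$, the two end values differ by at most $2\Delta$, by I(3). The density there is at most $\exp(4\Delta^2/n)=O(1)$. ∎

Put $m_0=f/L^{10}$.

**Lemma IV.2** If $u_0\ge L^{-5}$, there are events $A_\pm$, determined by $W_\pm$ on $[0,m_0]$, such that

$$\mathbb P(E\setminus A_\pm)\le e^{-2T},\qquad\mathbb P(A_\pm)\le e^{-(1-o(1))L^2/8}.$$

Proof: Here $T$ and $\Delta$ are $O(L^{5/2})$. Write $W=W_\pm$. For a positive integer $u\le m_0/e$, the interval $[0,f/2]$ contains at least $f/4u$ non-overlapping intervals of length $u$. On each of them, the increment of $W$ exceeds $\sqrt{2u\ln(m_0/u)}$ with probability at least $cu/(m_0\sqrt L)$. So, outside an event of probability $n\exp(-cL^9)\le e^{-2T}$, there is such an increment for every such $u$.

On $E$, subadditivity then gives $Y(\pm u)\ge\sqrt{2u\ln(m_0/u)}-2\Delta$. Since $Y$ has bounded slopes, we obtain

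$$W(u)\ge\sqrt{2u\ln(m_0/u)}-L^3\quad\text{for all real }u\in[L^8,m_0/e].$$

Let $A_\pm$ be this event.

Put $X(s)=e^{-s/2}W(e^s)$ and $a(s)=\sqrt{2(\ln m_0-s)}$, for $8\ln L\le s\le\ln m_0-1$. Then $\int a^2=(1-o(1))L^2$. On $A_\pm$ we have $X\ge a-1/L$, and so $\int aX\ge(1-o(1))\int a^2$. The covariance of $X$ is $e^{-|s-s'|/2}$, whose integral over the line is 4. Hence the centered Gaussian variable $\int aX$ has variance at most $4\int a^2$. The Gaussian tail bound completes the proof. ∎

### IVB. The Cost of Height and Confinement

For a bounded function $V$ on the line, let

$$\lambda(V)=\inf\Big\{\int\big(\tfrac12\psi'^2+V\psi^2\big):\int\psi^2=1\Big\}.$$

Write $\pi_x=\pi(x/n)$, and let $\langle\,\cdot\,\rangle$ denote the average over the integers $x\in[-n_-,0]$. The next lemma uses the Feynman–Kac formula in the manner of Donsker and Varadhan [4], with a potential that varies in time.

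**Lemma IV.3** Let $u_0\le1/L$, and fix $K>0$ and $0<\Lambda\le18\varpi^2$. Suppose given at most $n^K$ sequences $(V_x)$, where each $V_x$ has absolute value and Lipschitz constant at most $K$. Suppose that every face in $\mathcal F$ with $h\ge n^{1/3}$ satisfies

$$\big\langle\lambda(V_x)-V_x(\pi_x)\big\rangle\ge\Lambda\tag{1}$$

for one of these sequences. Then

$$|\mathcal F|\le\gamma^n\exp\Big\{-\frac{L^2}4-\sqrt{\frac{\Lambda}{2u_0}}+o(T)\Big\}.$$

Proof: We estimate $\mathbb P(E)$. A face with $h<n^{1/3}$ confines $W_-$ to a fixed interval of length $2n^{1/3}$ for a time $n/4$. This has probability at most $Ce^{-cn^{1/3}}\le e^{-2T}$. We also discard the event $W_+(m_0)>2\sqrt{Tm_0}$, which has probability at most $e^{-2T}$.

For the remaining faces, fix $H=\lfloor h\rfloor$ and the sequence $(V_x)$. There are $e^{O(L)}=e^{o(T)}$ choices. Condition on both Brownian motions up to time $m_0$. Their futures are independent, and we bound them separately.

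On $E$ we have $W_+(n_+)-W_+(m_0)\ge H/2-o(\sqrt{Tf})$, since $\Delta=O(T)$ and $T=o(f)$. This increment has variance at most $f/2$. Its conditional probability is therefore at most

$$\exp\{-(1-o(1))H^2/(4f)+o(T)\}.\tag{2}$$

Now let $j$ run over the integers with $m_0+1\le j\le n_--1$. On $E$ we have $W_-(t)/H=\pi_{-j}+o(1)$ for $j\le t\le j+1$, since $\Delta=o(H)$. By (1) and $f=o(n)$,

$$\sum_j\int_j^{j+1}\big[\lambda(V_{-j})-V_{-j}(W_-(t)/H)\big]\,dt\ \ge\ (\Lambda-o(1))\frac n2 .$$

Call the left side $\Sigma$. By the Feynman–Kac formula and scaling, a unit time step weighted by the potential $H^{-2}V(\cdot/H)$ acts on $L^2(\mathbb R)$ with norm $\exp(-\lambda(V)/H^2)$. At the first time $j$, the conditional density of $W_-$ has $L^2$ norm at most 1. At the end of the last step, $E$ places $W_-$ in $[-H,2H]$, whose indicator has norm $\sqrt{3H}$.

So the conditional expectation of $e^{\Sigma/H^2}$, restricted to paths ending in that interval, is at most $\sqrt{3H}$. By Markov's inequality, the conditional probability for $W_-$ is at most

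$$\sqrt{3H}\,\exp\{-(\Lambda-o(1))\,n/(2H^2)\}.\tag{3}$$

For every $H$,

$$\frac{H^2}{4f}+\frac{\Lambda n}{2H^2}\ge\sqrt{\frac\Lambda{2u_0}},$$

which bounds the product of (2) and (3). If $u_0\ge L^{-5}$, the independent events $A_\pm$ supply a further factor $e^{-(1-o(1))L^2/4}$. If $u_0<L^{-5}$, then $L^2=o(T)$ and that factor is not needed. The discarded terms $e^{-2T}$ are absorbed because $\Lambda\le18\varpi^2$. Lemma IV.1 now gives the result. ∎

### IVC. Lower Envelopes

Subadditivity does not confine an individual function to the middle third. We will see, however, that every minimal function mostly stays in one of a few bands of average width at most about $\frac13$. The proof is the energy increment argument familiar from arithmetic regularity [7].

Let $f_0=\lfloor f\rfloor$. A *triple* is an element $(p,q,r)\in(\mathbb Z/n)^3$ with $p+q+r=f_0$.

**Lemma IV.4** For $0<\xi<1$ there is a family of at most $n^{C(\xi)}$ functions $\ell:\mathbb Z/n\to[0,1]$ with the following properties.

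(i) Each satisfies $\ell(p)+\ell(q)+\ell(r)\ge1-\xi$ for all but a fraction $\xi$ of the triples.

(ii) If numbers $\pi_x\in[0,1]$ satisfy $\pi_p+\pi_q+\pi_r\ge1-\xi/4$ for all triples, then some $\ell$ in the family has $\ell(x)\le\pi_x$ for all but $\xi n$ values of $x$.

Proof: Let $J=\lceil3/\xi\rceil$, $\kappa=\xi/(J+1)$ and $\tau=\xi\kappa^3/(3(J+1)^3)$. Given $\pi$, let $a_j$ be the indicator of $\{x:\lfloor J\pi_x\rfloor=j\}$, for $0\le j\le J$. For a partition of $\mathbb Z/n$, let $\bar a_j$ be obtained by averaging $a_j$ on each part. Norms and Fourier coefficients refer to the uniform probability measure.

Start with the trivial partition. Suppose that some $a_j-\bar a_j$ has a Fourier coefficient of modulus above $\tau$, at a character $\chi$. Refine the partition according to the position of $\chi(x)$ in a fixed division of the unit circle into arcs of length at most $\tau/2$. This changes $\bar a_j$ by at least $\tau/2$ in norm, and so raises $\sum_j\|\bar a_j\|_2^2$ by at least $\tau^2/4$. That sum never exceeds 1. Hence the process stops within $4/\tau^2$ steps.

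Let $\ell(x)$ be the least $j/J$ for which $\bar a_j(x)\ge\kappa$. This function is specified by boundedly many characters and by its values on boundedly many parts. So at most $n^{C(\xi)}$ functions arise, and we take them as our family. In each part, the points with $\pi_x<\ell(x)$ form a fraction at most $J\kappa\le\xi$. This proves (ii).

Let $i+j+l\le J-4$. Then $a_i(p)a_j(q)a_l(r)=0$ for every triple, since otherwise $\pi_p+\pi_q+\pi_r<1-1/J\le1-\xi/4$. By Parseval's identity, replacing one factor by its averaged version changes the mean over triples by at most $\tau$. So the mean of $\bar a_i(p)\bar a_j(q)\bar a_l(r)$ is at most $3\tau$. The triples on which $\ell$ takes the values $i/J,j/J,l/J$ therefore form a fraction at most $3\tau/\kappa^3$. Summing over $i,j,l$ proves (i). ∎

## V. The Number of Complete Faces and Their Coefficients

### VA. The Number

**Theorem V.1** Fix $\varepsilon>0$. Let $\gamma=\sqrt2$ if $u_0\in G_n$, and $\gamma=(1+\sqrt5)/2$ otherwise. As $n\to\infty$, uniformly for $n^{-2/3+\varepsilon}\le u_0\le\frac12$,

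$$F(n,u_0)=\gamma^n\exp\Big\{-(1+o(1))\Big(\frac{(\ln n)^2}4+\frac{3\varpi}{2\sqrt{u_0}}\Big)\Big\}.$$

Proof: The lower bound is Theorem III.1. If $u_0>1/L$, then $T=(1+o(1))L^2/4$, and the upper bound follows from Lemmas IV.1 and IV.2. Assume now that $u_0\le1/L$.

Fix $\eta>0$. We will choose $A$ large and then $\xi$ small. For a complete face with $h\ge n^{1/3}$, every triple satisfies $\pi_p+\pi_q+\pi_r\ge\pi_{f_0}=1-O(1/h)$. Let $\ell$ be the function given by Lemma IV.4, and let $\bar\ell$ be its mean. Averaging (i) over the triples gives $\bar\ell\ge\frac13-\xi$. By (ii) and I(2),

$$\ell(x)\le\pi_x\le1-\ell(f_0-x)+O(1/h)\tag{1}$$

for all but $2\xi n$ values of $x$.

Write $[y]$ for the point of $[0,1]$ nearest to $y$, and put

$$V_x(y)=A\,[\ell(x)-y]+A\,[y-1+\ell(f_0-x)].$$

By (1), $\langle V_x(\pi_x)\rangle=O(A\xi)+o(1)$.

The number $\lambda(V_x)$ depends only on $A$ and on the width $w_x=1-\ell(x)-\ell(f_0-x)\in[-1,1]$. It is continuous in the width $w$. As $A\to\infty$, it increases to the Dirichlet eigenvalue $\varpi^2/(2w^2)$ if $w>0$, and to infinity otherwise. The tangent at $w=\frac13$ gives $w^{-2}\ge27-54w$ for $w>0$. By compactness, we can therefore fix $A$ so that, whatever the width,

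$$\lambda(V_x)\ge\tfrac12\varpi^2(27-54w_x)-\eta .$$

We have $w_x=w_{f_0-x}$. The interval $[-n_-,0]$ and its image under $x\mapsto f_0-x$ overlap in $O(1)$ points and cover all but $O(f)$ points of $\mathbb Z/n$. Hence $\langle w_x\rangle=1-2\bar\ell+o(1)$. For all sufficiently small $\xi\le\eta$, and large $n$, we obtain

$$\big\langle\lambda(V_x)-V_x(\pi_x)\big\rangle\ \ge\ \tfrac92\varpi^2+54\varpi^2\big(\bar\ell-\tfrac13\big)-2\eta.\tag{2}$$

Thus Lemma IV.3 applies to the set of all complete faces, with $\Lambda=\frac92\varpi^2-O(\eta)$. As $\eta\to0$, $\sqrt{\Lambda/2}$ tends to $3\varpi/2$, and the theorem is proven. ∎

### VB. The Coefficients

Let $\nu$ be the probability measure on $[\frac13,\frac23]$ with density $6\sin^2(3\varpi y)$.

**Theorem V.2** Fix $\varepsilon,\delta>0$ and a continuous function $\phi$ on $[0,1]$. There is $c>0$ such that, for large $n$ and $n^{-2/3+\varepsilon}\le u_0\le(\ln n)^{-4}$, all but a fraction $e^{-c/\sqrt{u_0}}$ of the complete faces have a fill-in satisfying

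$$\Big|\int_0^1\phi(\pi(u))\,du-\int\phi\,d\nu\Big|<\delta .$$

Proof: By approximation we may take $\phi$ bounded and Lipschitz on the line. By I(2) and the symmetry of $\nu$, we may also assume $\phi(y)=\phi(1-y)$. Replacing $\phi$ by $-\phi$ will handle the other sign, so let $\mathcal F$ consist of the faces for which the difference is at least $\delta$. Those with $h\ge n^{1/3}$ satisfy

$$\langle\phi(\pi_x)\rangle\ge\int\phi\,d\nu+\delta-o(1).$$

The density of $\nu$ is the square of the normalized first Dirichlet eigenfunction on $[\frac13,\frac23]$. The least Dirichlet eigenvalue of $-\frac12\frac{d^2}{dy^2}-s\phi$ on that interval is therefore $\frac92\varpi^2-s\int\phi\,d\nu+O(s^2)$. Put $V^*(y)=A'[\frac13-y]+A'[y-\frac23]$. We can fix a small $s>0$, and then a large $A'$, so that

$$\lambda(V^*-s\phi)\ge\tfrac92\varpi^2-s\int\phi\,d\nu-s\delta/2 .$$

For the constant sequence $V_x=V^*-s\phi$, this gives

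$$\big\langle\lambda(V_x)-V_x(\pi_x)\big\rangle\ge\tfrac92\varpi^2+s\delta/2-\langle V^*(\pi_x)\rangle-o(1).\tag{3}$$

Now take a small $\eta>0$, and choose $A$, $\xi\le\eta$ and $\ell$ as in the preceding proof. There are two cases.

Case 1: $\bar\ell>\frac13+\eta$. Then the right side of (2) exceeds $\frac92\varpi^2+\eta$.

Case 2: $\bar\ell\le\frac13+\eta$. For a random triple let $S=\ell(p)+\ell(q)+\ell(r)$. Then $0\le S\le3$ and $\mathbb ES\le1+3\eta$, while $S\ge1-\xi$ with probability at least $1-\xi$. Hence $\mathbb E|S-1|=O(\eta)$, and $\operatorname{Var}S=O(\eta)$.

The coordinates of a random triple are pairwise independent, so $\operatorname{Var}S=3\operatorname{Var}\ell$. The mean of $|\ell-\frac13|$ is therefore $O(\sqrt\eta)$. By (1), $\langle V^*(\pi_x)\rangle=O(A'\sqrt\eta)+o(1)$. If $\eta$ was chosen small enough, the right side of (3) exceeds $\frac92\varpi^2+s\delta/4$.

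Lemma IV.3 thus applies to $\mathcal F$ with a fixed $\Lambda>\frac92\varpi^2$. Dividing its bound by that of Theorem III.1 gives

$$|\mathcal F|/F(n,u_0)\le\exp\{-c/\sqrt{u_0}+o(T)\}.$$

Since $u_0\le L^{-4}$, we have $T=O(1/\sqrt{u_0})$, and the proof is complete. ∎
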